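# Using Earlier Environments to Learn the Laws in General Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A law predicts some features of the next observation in some contexts. Error bounds for general reinforcement learning can be linear in the number of laws that generate the environment class, provided the agent is given the laws. We show that it can learn them. The agent meets an arbitrary sequence of environments, each completely determined by some of $k$ unknown laws. A stochastic law here describes a block of features that is independent of the others given the past. After each task the agent receives a model of that environment which can be evaluated at any history. With exact models, in all but $O(k^2\log k)$ tasks, our agent makes $O\big(k\log(k/\delta)/(\varepsilon^2(1-\gamma)^3)\big)$ errors of size $\varepsilon$ with probability $1-\delta$. The laws may be arbitrary functions of the history, and no hypothesis class for them is supplied. Conversely, every agent can be held to chance performance in $\Omega(k^2/\log k)$ tasks. Our agent is not computationally efficient.

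**Keywords:** reinforcement learning, laws, lifelong learning, optimism, bounds

## 1 Introduction

In general reinforcement learning [7], the optimal error bound for a known class of $N$ environments is linear in $N$ up to logarithms [10]. Sunehag and Hutter [14, 15] observed that $k$ partial predictors, called laws, can generate exponentially many environments. They proved a bound linear in $k$ for deterministic laws, sketched a quadratic one for stochastic laws, and proposed $k$ as a measure of complexity.

Their bounds count all the *candidate* laws on a list given to the agent. A world may run on few laws while any list that is sure to contain them is enormous. The number of laws the world actually uses then tells us nothing about the agent's errors. We ask whether an agent can benefit from the mere existence of few laws.

We show that it can, if it has access to other environments made from the same laws. Think of a series of games built from one stock of rules, where finished games can be simulated freely but nobody says which rules they contain. We assume that the laws true of a task cover all its features, and that each describes a conditionally independent block. With exact models of the finished tasks, our main result (Theorem 3) gives the error bound
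$$O\Big(\frac{k\log(k/\delta)}{\varepsilon^2(1-\gamma)^3}\Big)$$
in all but $O(k^2\log k)$ tasks of any sequence. Every task may be a new combination of laws. Neither bound depends on the alphabets or on how complicated the laws are. The error bound matches, up to logarithms, the lower bound of [10] for $k$ *known* environments. The theorem also allows small model errors, at a cost in attainable accuracy, and unrelated tasks, at a cost in exceptions.

The number of exceptional tasks is optimal up to a factor $O(\log^2k)$ (Theorem 4). That theorem also shows that exponentially many exceptions can occur if the laws need not cover all features, or if models are only available on histories that can occur in them. The same happens if the number of laws is replaced by the eluder dimension [13] and the logarithm of the class size. These two quantities control learning in a known class, but they do not make an unknown class learnable from examples.

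**Earlier work.** Transfer bounds for unstructured families of tasks grow with the number of distinct tasks [5], or with the number needed to cover most of the task distribution [18]. Both can be exponential in $k$. General results on lifelong representation learning start from a given class of representations [17].

The closest work is by Balcan, Blum and Vempala [4], who learn tasks composed of $k$ unknown metafeatures. They treat linear combinations, and also overlapping conjunctions in which each metafeature has a private anchor variable. Fragments of decision trees and lists are treated in [3]. These algorithms are efficient, but rely on the form of the components.

Linear methods do not give our bounds. For deterministic laws on binary features, the matrix of all outputs of all environments is covered by $k$ monochromatic rectangles. Its rank is therefore $k^{O(\log k)}$ [1], and it can be that large [8, Chapter 2]. Our argument rests on a different fact: substitutes for the laws can be read off from one environment for each *pair* of laws that occur together.

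**Outline.** Section 2 fixes the setting. Section 3 recovers laws from examples, proves the deterministic and stochastic error bounds, and ends with the lower bounds. Section 4 discusses what remains open.

## 2 Background

### 2.1 General reinforcement learning

At time $t=0,1,\dots$ the agent takes an action $a_t$ from a finite set. It receives a percept $x_t$ from a finite product $\mathcal O=\mathcal O_1\times\dots\times\mathcal O_m$. One of the $m$ features is the reward $r(x_t)\in[0,1]$. The history $h_0$ is empty and $h_{t+1}=h_ta_tx_t$.

An environment $\mu$ gives a distribution $\mu(\cdot|h,a)$ on $\mathcal O$ for every history and action. For a discount $\gamma\in[0,1)$, a policy $\pi$ has value
$$V_\mu^\pi(h_t)=\mathbb E\Big[\sum_{s\ge t}\gamma^{s-t}r(x_s)\,\Big|\,h_t\Big],$$
and $V^*_\mu=\sup_\pi V^\pi_\mu$. Time $t$ is an *$\varepsilon$-error* if $V^\pi_\mu(h_t)<V^*_\mu(h_t)-\varepsilon$.

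We write $\|p-p'\|$ for total variation distance and put
$$\Delta(p,p')=\sum_x\frac{(p(x)-p'(x))^2}{p(x)+p'(x)}\in[0,2],$$
with $0/0=0$. We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $C$ with probability at most $1/C$.

### 2.2 Optimistic agents and sequences of tasks

Suppose we are given a compact set $\mathcal C(h,a)$ of distributions for each $h,a$. An empty set is replaced by a single fixed point mass. Let $U$ be the unique bounded solution of
$$U(h)=\max_a\max_{p\in\mathcal C(h,a)}\mathbb E_{x\sim p}\big[r(x)+\gamma U(hax)\big].\tag{1}$$
To *act optimistically* for $\mathcal C$ is to take a maximizing action. This is the optimistic decision function of [15] for the class of environments with conditionals in $\mathcal C$. If $\mu$ is in that class, then $U\ge V^*_\mu$.

A *lifelong agent* faces environments $\mu_1,\mu_2,\dots$, called tasks, over common alphabets. After task $n$ it receives a *model* $\nu_n$, an environment that it can evaluate at any $h,a$. The model is *$\eta$-accurate* if $\|\nu_n(\cdot|h,a)-\mu_n(\cdot|h,a)\|\le\eta$ everywhere, and *exact* if $\eta=0$.

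The policy for task $n$ is chosen using $\nu_1,\dots,\nu_{n-1}$. We count its errors over an infinite run, so the upper bounds hold however long the task lasts.

## 3 Environments defined by unknown laws

It is convenient to view a prediction as an operation that redraws some features.

**Definition 1 (Predictions and laws).** *A prediction $K$ consists of a scope $J\subseteq\{1,\dots,m\}$ and a distribution $q$ for the features in $J$. We identify it with the stochastic matrix on $\mathcal O$ that redraws these features from $q$ and keeps the others. A distribution $p$ $\eta$-obeys $K$ if $\|pK-p\|\le\eta$. A law $\tau$ assigns a prediction $\tau(h,a)$, possibly with empty scope, to every $h,a$.*

Thus $pK=p$ says that the features in $J$ have distribution $q$ and are independent of the rest.

**Definition 2 (Generating an environment).** *An environment $\mu$ $\eta$-obeys $\tau$ if $\mu(\cdot|h,a)$ $\eta$-obeys $\tau(h,a)$ for all $h,a$. A set $\mathcal T$ of laws $\eta$-generates $\mu$ if, at every $h,a$, the scopes of the laws in $\mathcal T$ that $\mu$ $\eta$-obeys cover all features.*

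We omit the prefix $\eta$ when it is zero. Scopes may overlap and may vary with the history. For deterministic laws, Definition 2 is generation by a coherent and complete subset, as in [14, 15]. For stochastic laws it requires the laws used to be true. It is narrower than the class $\Xi(\mathcal T)$ of [15], which permits arbitrary switching between conflicting laws.

**Laws from examples.** Two predictions that hold in a common distribution commute. This lets us infer that a prediction holds in a distribution we have never seen.

**Lemma 1 (Commutation).** *Suppose that $p$ $\eta$-obeys $K_1,\dots,K_s$ and that their scopes cover all features.*

*(a) All rows of $K_1\cdots K_s$ equal one distribution $p_0$, and $\|p-p_0\|\le s\eta$.*

*(b) Let $K$ be a prediction. If for each $i$ some distribution $p_i$ $\eta$-obeys both $K$ and $K_i$, then $p$ $6s\eta$-obeys $K$.*

*Proof.* A product of predictions is a prediction whose scope is the union of their scopes. This gives the first claim. Stochastic matrices do not increase total variation distance, so telescoping gives $\|pK_1\cdots K_s-p\|\le s\eta$.

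For (b), the predictions $KK_i$ and $K_iK$ have the same scope. Their distributions on it are marginals of $p_iKK_i$ and $p_iK_iK$, which are both within $2\eta$ of $p_i$. Hence $\|\rho KK_i-\rho K_iK\|\le4\eta$ for every distribution $\rho$. Moving $K$ past the $s$ factors gives
$$\|p_0K-p_0\|=\|pK_1\cdots K_sK-pKK_1\cdots K_s\|\le4s\eta.$$
By (a), $\|pK-p\|\le6s\eta$. ■

We identify a product as in (a) with its common row. Fix $k$, and put $\bar m=\min\{k,m\}$ and $P=k(k+1)/2$.

**Definition 3 (Tables).** *A table $\omega$ assigns environments to some of the $P$ unordered pairs $\{i,j\}\subseteq\{1,\dots,k\}$, where $i=j$ is allowed. Its group $i$ consists of the environments assigned to pairs containing $i$. A nonempty group endorses $K$ at $h,a$ if all its members $\eta$-obey $K$ there. An empty group endorses nothing.*

Each group stands in for one unknown law.

**Definition 4 (Supporting and explaining).** *A set $I$ of groups of $\omega$ $\theta$-supports $p$ at $h,a$ if $\|p-K_1\cdots K_s\|\le\theta$ for some $s\le\bar m$ predictions that cover all features and are endorsed there by $s$ groups in $I$ with distinct indices.*

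*A group is $\theta$-sound for $\mu$ if, at every $h,a$, the distribution $\mu(\cdot|h,a)$ $\theta$-obeys everything the group endorses there. The table $\theta$-explains $\mu$ if its $\theta$-sound groups $\theta$-support $\mu(\cdot|h,a)$ at every $h,a$.*

These notions do not refer to the unknown laws $\mathcal T=\{\tau_1,\dots,\tau_k\}$. For the analysis only, call a table *truthful* if each of its entries $\omega(\{i,j\})$ $\eta$-obeys both $\tau_i$ and $\tau_j$.

**Lemma 2 (One example per pair suffices).** *Let $\mathcal T$ $\eta$-generate $\nu$, and let $S$ index the laws that $\nu$ $\eta$-obeys. Let $\omega$ be a truthful table defined on all pairs from $S$. Then each group $i\in S$ endorses $\tau_i(h,a)$ at every $h,a$ and is $6\bar m\eta$-sound for $\nu$. Moreover, $\omega$ $6\bar m\eta$-explains $\nu$.*

*Proof.* A group $i\in S$ is nonempty and all its members $\eta$-obey $\tau_i$, so it endorses $\tau_i(h,a)$.

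Fix $h,a$ and choose $S'\subseteq S$, of size at most $\bar m$, whose laws cover all features there. Suppose group $i\in S$ endorses $K$ at $h,a$. For each $j\in S'$, the entry $\omega(\{i,j\})$ $\eta$-obeys both $K$ and $\tau_j(h,a)$ there. Lemma 1(b) gives soundness. By Lemma 1(a), the groups in $S'$ support $\nu(\cdot|h,a)$ to the required accuracy. ■

When $\eta=0$, a group that endorses $K$ and $K'$ also endorses $KK'$. A nonempty group therefore endorses a unique prediction of largest scope at each $h,a$. These predictions form a law, the *common part* of the group. We give an empty group the law that never predicts.

**Theorem 1 (Learning $k$ laws).** *Let $\mu_1,\dots,\mu_n$, with $n>P$, be drawn independently from a distribution on the environments generated by a set of $k$ laws. There is a table with entries among $\mu_1,\dots,\mu_n$ whose $k$ common parts generate all $n$ environments. With probability at least $1-\delta$, for every such table, the common parts fail to generate a fresh draw with probability at most*
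$$\alpha=\frac{P\ln(n+1)+\ln(1/\delta)}{n-P}.$$

*Proof.* To each pair of laws that some $\mu_l$ obeys jointly, assign one such $\mu_l$. By Lemma 2, any sampled environment that obeys $\tau_i$ also obeys the common part of group $i$. The scope of that common part contains the scope of $\tau_i$. This proves existence.

The rest is the compression argument of [11]. There are $(n+1)^P$ ways to fill a table with sample indices. Fix one and condition on the at most $P$ samples it uses. If its failure probability exceeds $\alpha$, it generates all other samples with probability at most $e^{-\alpha(n-P)}$. A union bound finishes the proof. ■

The learnt laws need not resemble the original ones, which in general cannot be identified.

**Arbitrary sequences of tasks.** We now drop independence. The agent keeps a finite list of weighted tables and updates it by weighted majority [12], splitting a hypothesis when it fails as in [2]. Initially the list holds the empty table with weight $1$.

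Call task $n$ *regular* if the tables that $6\bar m\eta$-explain $\nu_n$ carry at least $3/4$ of the current weight. The list is then left unchanged. Otherwise the task is *exceptional*. In that case each table of weight $w$ that does not explain $\nu_n$ is replaced by

- a copy of itself, with weight $w/4$, and
- for each unassigned pair, the table that also assigns $\nu_n$ to that pair, with weight $w/(4P)$.

The update takes place after the task. Only models of exceptional tasks are stored.

**Lemma 3 (Few exceptional tasks).** *If some set of $k$ laws $\eta$-generates all but $L$ of the models, the number of exceptional tasks is at most*
$$16k^2\ln(2k)+12L.\tag{2}$$

*Proof.* An exceptional task multiplies the total weight by at most $7/8$.

We follow a truthful table, starting with the empty one. Suppose it is replaced at task $n$. If $\nu_n$ is $\eta$-generated, Lemma 2 shows that some pair of laws $\eta$-obeyed by $\nu_n$ is still unassigned. We follow the extension at that pair, which is truthful. This happens at most $P$ times. If $\nu_n$ is not $\eta$-generated, we follow the copy.

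After $M$ exceptional tasks we therefore have $(4P)^{-P}4^{-L}\le(7/8)^M$. Hence $M\le8P\ln(4P)+8L\ln4$, and $P\le k^2$. ■

**Error analysis.** During a task the list is fixed, and we normalize its weights $w_\omega$ to sum to one. It may contain exponentially many tables. The agent nevertheless pays for only $O(k)$ laws, because it only entertains outcomes that a constant fraction of the weight supports. We first show this for deterministic environments, where we recover the bound of [15] up to a constant factor.

**Theorem 2 (Error bound with unknown deterministic laws).** *Given $k$, there is a lifelong agent with the following property. Suppose that the tasks are deterministic, the models are exact, and some set of $k$ laws generates all but $L$ of the tasks. Then, outside a set of tasks of size at most (2), and for all $0<\varepsilon<1/(1-\gamma)$, the number of $\varepsilon$-errors per task is at most*
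$$\frac{4k}{3}D,\qquad D=\Big\lceil\frac1{1-\gamma}\ln\frac1{\varepsilon(1-\gamma)}\Big\rceil.$$

*Proof.* Take $\eta=0$, and start each task with no group excluded. Let $\mathcal C(h,a)$ consist of the point masses that tables of total weight at least $3/4$ support through their remaining groups. Act optimistically. Call it a *surprise* when the percept differs from the maximizer chosen in (1). After a surprise, exclude all groups that endorsed a prediction contradicted by this percept, and recompute $\mathcal C$.

Consider a regular task with environment $\mu$. Sound groups are never excluded, so $U\ge V_\mu^*$ throughout. At a surprise, every table that supported the expected percept loses a group. The weighted number of excluded groups is at most $k$, so there are at most $4k/3$ surprises.

If none occurs at times $t,\dots,t+D-1$, then
$$V^\pi_\mu(h_t)\ge U(h_t)-\frac{\gamma^D}{1-\gamma}\ge V^*_\mu(h_t)-\varepsilon.$$
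Each surprise thus accounts for at most $D$ errors. ■

**Excluding stochastic laws.** In a stochastic environment one percept need not refute anything. The agent will instead test two plausible distributions against each other, as the $k$-meteorologists algorithm [6] does with two predictors. The statistic we use appears in robust testing [16]. We divide the evidence among the groups so that their weighted total score rises whichever percept occurs. Put
$$\theta=8\bar m\eta,\qquad\kappa=64\bar m\theta,\qquad b=\ln(8k/\delta).$$

At the start of a task, every group of every table has score zero. A group is *excluded* once its score exceeds $b$.

The task is divided into phases. At the start of a phase, let $\mathcal C(h,a)$ consist of the distributions that tables of total weight at least $1/2$ $\theta$-support through their remaining groups. These sets are compact, since there are finitely many tables and scopes and all the conditions are closed. The agent keeps $\mathcal C$ fixed during the phase and acts optimistically for it. The phase ends as soon as the tables that have lost a group during it have total weight at least $1/4$.

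Scores change as follows. Let $p^+,p^-\in\mathcal C(h_t,a_t)$ maximize $d_t=\Delta(p^+,p^-)$. If $d_t\le\kappa$, nothing changes. Otherwise step $t$ is a *test*, and we put
$$\varphi^+=\frac{p^--p^+}{2(p^++p^-)},\qquad\varphi^-=-\varphi^+.$$

For each sign, take the tables that support $p^\pm$ and have lost no group in this phase. Their total weight $w^\pm$ is at least $1/4$. For each of them, before seeing $x_t$, choose a supporting product $K_1\cdots K_s$ with remaining groups $i_1,\dots,i_s$. Define functions on $\mathcal O$ by $f_s=\exp(\varphi^\pm)$ and $f_{l-1}=K_lf_l$. Add
$$\frac1{8w^\pm}\Big(\ln\frac{f_l(x_t)}{f_{l-1}(x_t)}-3\theta\Big)\tag{3}$$
to the score of group $i_l$ of that table.

**Lemma 4 (Bounded total disagreement).** *On every trajectory, at most $4k$ phases end, and the sum of $d_t$ over all tests is at most $64k(b+1)$.*

*Proof.* Each completed phase raises the weighted number of excluded groups by at least $1/4$. This proves the first claim.

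Since $|\varphi^\pm|\le1/2$, each ratio $f_l/f_{l-1}$ lies in $[e^{-1},e]$. A group receives at most one increment per sign, and each is at most $1/2$. Excluded groups receive none. No score ever exceeds $b+1$, so
$$\Psi=\sum_\omega w_\omega\sum_{i=1}^k\operatorname{score}(\omega,i)\le k(b+1).$$

Consider one sign and one participating table, and write $\varphi=\varphi^\pm$. The logarithms in (3) sum to $\varphi(x_t)-\ln f_0$. Here $f_0$ is the constant $\mathbb E_{p_0}e^{\varphi}$, where $p_0=K_1\cdots K_s$ is within $\theta$ of $p^\pm$. We have $e^\varphi\le1+\varphi+\varphi^2$, and $\varphi+\varphi^2$ takes values in an interval of length one. Therefore
$$\ln f_0\le\mathbb E_{p^\pm}[\varphi+\varphi^2]+\theta.$$
This sign thus adds at least
$$\tfrac18\big(\varphi(x_t)-\mathbb E_{p^\pm}[\varphi+\varphi^2]-4\bar m\theta\big)$$
to $\Psi$.

On adding the two signs, the terms in $x_t$ cancel. The linear expectations contribute $d_t/2$ and the quadratic ones $-d_t/4$. So a test raises $\Psi$ by at least $\frac18(d_t/4-8\bar m\theta)\ge d_t/64$. ■

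Call a phase *valid* if the current environment $\mu$ satisfies $\mu(\cdot|h,a)\in\mathcal C(h,a)$ for all $h,a$.

**Lemma 5 (The truth remains plausible).** *In a regular task with an $\eta$-accurate model, all phases are valid with probability at least $1-\delta/2$.*

*Proof.* Moving $p$ by $\eta$ changes $\|pK-p\|$ by at most $2\eta$. A table that $6\bar m\eta$-explains the model therefore $\theta$-explains $\mu$. Such tables have weight at least $3/4$.

Suppose that a group which is $\theta$-sound for $\mu$ receives the increment (3). The function $f_{l-1}=K_lf_l$ does not depend on the features in the scope of $K_l$. Hence $K_l(f_l/f_{l-1})=1$, and the ratio has mean one under $\mu(\cdot|h_t,a_t)K_l$. By soundness, its mean under $\mu(\cdot|h_t,a_t)$ is at most
$$1+(e-e^{-1})\theta\le e^{3\theta}.$$

In one step, the exponential of this group's score is thus multiplied by $X_+^{\alpha_+}X_-^{\alpha_-}$. Here $0\le\alpha_\pm\le1/2$, and $X_\pm>0$ have conditional means at most one. By the weighted arithmetic-geometric mean inequality,
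$$X_+^{\alpha_+}X_-^{\alpha_-}\le\alpha_+X_++\alpha_-X_-+1-\alpha_+-\alpha_-.$$
The exponential of the score is therefore a supermartingale. By Ville's inequality, the group is excluded with probability at most $e^{-b}$.

The tables that ever lose a sound group have expected weight at most $ke^{-b}=\delta/8$. By Markov's inequality, their weight is at most $1/4$ with probability at least $1-\delta/2$. On that event, tables of weight at least $1/2$ explain $\mu$ and keep all their sound groups. ■

The next inequality turns disagreement into a bound on value. It plays the part of the variance argument for discounted Markov decision processes in [9].

**Lemma 6 (Change of measure).** *Let $0<\lambda\le1$ and $\Phi(v)=v+\lambda v^2$. For any distributions $p,p'$ and any $F:\mathcal O\to[0,1]$,*
$$\Phi(\mathbb E_pF)\le\mathbb E_{p'}\Phi(F)+8\Delta(p,p')/\lambda.$$

*Proof.* Let $\Delta_x$ be the summands of $\Delta=\Delta(p,p')$, and put $D_x=|p(x)-p'(x)|$. From $D_x^2\le\Delta_x(2p'(x)+D_x)$ we get $D_x\le\Delta_x+\sqrt{2p'(x)\Delta_x}$.

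Let $\bar F$ and $\sigma^2$ be the mean and variance of $F$ under $p'$. By Cauchy–Schwarz,
$$|\mathbb E_pF-\bar F|\le\sum_xD_x|F(x)-\bar F|\le\Delta+\sigma\sqrt{2\Delta}.$$
Since $\Phi$ is $3$-Lipschitz on $[0,1]$,
$$\Phi(\mathbb E_pF)\le\Phi(\bar F)+3\Delta+\lambda\sigma^2+\frac{9\Delta}{2\lambda}.$$
Finally, $\Phi(\bar F)+\lambda\sigma^2=\mathbb E_{p'}\Phi(F)$. ■

**Theorem 3 (Error bound with unknown stochastic laws).** *Fix $k\ge1$, $\eta\ge0$ and $\delta\in(0,1)$, and let $c=2^{15}$. Run the agent above on any sequence of tasks with $\eta$-accurate models. Suppose that some set of $k$ laws $\eta$-generates all but $L$ of the models.*

*Then in each task, apart from at most $16k^2\ln(2k)+12L$ exceptions, the following holds with probability at least $1-\delta$. Simultaneously for all $\varepsilon>0$ with $\varepsilon^2(1-\gamma)^3\ge c\,\bar m^2\eta$, the number of $\varepsilon$-errors is at most*
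$$\frac{c\,k\ln(8k/\delta)}{\varepsilon^2(1-\gamma)^3}.$$

*Proof.* By Lemma 3 it suffices to consider a regular task. Write $\mathbb E_t$ for expectation given $h_t$.

Set $y_t=1$ if a phase ends with step $t$. Otherwise set $y_t=d_t/2$ if the step is a test, and $y_t=0$ if it is not. Then $y_t\in[0,1]$ and $d_t\le2y_t+\kappa$. By Lemma 4 and $b>2$,
$$\sum_ty_t\le4k+32k(b+1)\le50kb.\tag{4}$$
Define
$$g_t=\mathbb E_t\sum_{s\ge t}\gamma^{s-t}y_s\prod_{i=t}^{s-1}(1-y_i).$$
Then $g_t\in[0,1]$ and $g_t=\mathbb E_t[y_t+\gamma(1-y_t)g_{t+1}]$. We show that the $g_t$ have a small sum and that each error requires a large $g_t$.

*Step 1: the sum is small.* The process
$$Z_n=\prod_{t<n}\frac{1-\frac12\big(y_t+\gamma(1-y_t)g_{t+1}\big)}{1-\frac12g_t}$$
is a positive martingale that starts at $1$. The numerator of factor $t$ is at least
$$(1-\tfrac12y_t)(1-\tfrac12\gamma g_{t+1})\ge e^{-y_t}\,(1-\tfrac12g_{t+1})\,e^{(1-\gamma)g_{t+1}/3}.$$
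Here we used $1-\gamma g/2\ge(1-g/2)(1+(1-\gamma)g/2)$, together with $1-v/2\ge e^{-v}$ and $1+v/2\ge e^{v/3}$ on $[0,1]$. Telescoping and (4) give
$$Z_n\ge\tfrac12\exp\Big(-50kb+\frac{1-\gamma}3\sum_{t=1}^ng_t\Big).$$
With probability at least $1-\delta/2$ we have $\sup_nZ_n\le2/\delta$. On that event,
$$\sum_{t\ge0}g_t\le\frac{154\,kb}{1-\gamma}.\tag{5}$$

*Step 2: errors require large $g_t$.* Let $t$ lie in a valid phase, and let $U$ solve (1) for that phase. Put $\bar U=(1-\gamma)U$ and $\bar V=(1-\gamma)V^\pi_\mu$, where $\pi$ is the agent's actual policy. Both take values in $[0,1]$. For $\lambda\in(0,1]$ and $s\ge t$, put
$$z_s=\Phi(\bar U(h_s))-(1+\lambda)\bar V(h_s)\in[-2,2].$$

Suppose step $s$ still belongs to this phase. Then $\bar U(h_s)$ is the mean of
$$F(x)=(1-\gamma)r(x)+\gamma\bar U(h_sa_sx)$$
under the maximizer in (1). Both that maximizer and $\mu(\cdot|h_s,a_s)$ lie in $\mathcal C(h_s,a_s)$. Lemma 6, convexity of $\Phi$ and $\Phi(r)\le(1+\lambda)r$ give
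$$\Phi(\bar U(h_s))\le\mathbb E_s\big[(1-\gamma)(1+\lambda)r(x_s)+\gamma\Phi(\bar U(h_{s+1}))\big]+8d_s/\lambda.$$
Subtract the Bellman equation for $(1+\lambda)\bar V$. Using $d_s\le2y_s+\kappa$ and $z_{s+1}\le2$, we obtain
$$z_s\le\mathbb E_s\big[\gamma(1-y_s)z_{s+1}+18y_s/\lambda\big]+8\kappa/\lambda.$$

Multiply by $\gamma^{s-t}\prod_{i=t}^{s-1}(1-y_i)$. This factor vanishes once the phase has ended, so the resulting inequality holds for all $s\ge t$. Taking $\mathbb E_t$ and summing gives
$$\bar U(h_t)-\bar V(h_t)-\lambda\le z_t\le\frac1\lambda\Big(18g_t+\frac{8\kappa}{1-\gamma}\Big).\tag{6}$$

Let $\bar\varepsilon=\varepsilon(1-\gamma)$. We may assume $\bar\varepsilon\le1$, as otherwise there are no errors. Since $\kappa=512\bar m^2\eta$, the condition on $\varepsilon$ says that $8\kappa/(1-\gamma)\le\bar\varepsilon^2/8$. At an $\varepsilon$-error we have $\bar U(h_t)-\bar V(h_t)>\bar\varepsilon$, because $U\ge V^*_\mu$. Taking $\lambda=\bar\varepsilon/2$ in (6) then gives $g_t>\bar\varepsilon^2/144$.

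With probability at least $1-\delta$, both (5) and the event of Lemma 5 hold. Neither depends on $\varepsilon$. Since $144\cdot154\le2^{15}$, the bound follows. ■

If the tasks are generated exactly, then $\eta/2$-accurate models are automatically $\eta$-generated. The tolerance also allows continuous parameters.

*Example 1 (Unknown contexts).* Consider $m$ binary features that are independent given the past. There is an unknown pool of $G$ maps, each sending pairs $h,a$ to one of $C$ contexts. They could be context trees, parent configurations in a factored Markov decision process, or incomputable functions. A task picks one map for each feature and an arbitrary Bernoulli parameter for each of that feature's contexts.

Put $\eta=\varepsilon^2(1-\gamma)^3/(cm^2)$. Rounding the parameters shows that $k=mGC\lceil1/\eta\rceil$ laws $\eta$-generate all tasks. With exact models, both bounds in Theorem 3 are polynomial in $m$, $G$, $C$, $1/\varepsilon$, $1/(1-\gamma)$ and $\log(1/\delta)$. The agent knows nothing about the maps.

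The agent need not know $k$ either. Let $k_n$ be the least number of laws that generate $\mu_1,\dots,\mu_n$. Every environment is itself a law, so $k_n\le n$.

**Corollary 1 (Unknown number of laws).** *Given $\delta$, there is a lifelong agent with the following property for every sequence of tasks with exact models and every $n$. In each of the first $n$ tasks, apart from $O(k_n^2\log(2k_n))$ exceptions, with probability at least $1-\delta$ it makes*
$$O\Big(\frac{k_n\log(2k_n/\delta)}{\varepsilon^2(1-\gamma)^3}\Big)$$
*$\varepsilon$-errors, for all $\varepsilon>0$.*

*Proof.* Start with $k=1$ and $\eta=0$. Once the current run has had more than $16k^2\ln(2k)$ exceptional tasks, double $k$ and restart the list. By Lemma 3, this happens during the first $n$ tasks only if $k<k_n$. All values used are therefore below $2k_n$. Sum the exceptions over the runs, and apply the proof of Theorem 3 to the regular tasks. ■

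In particular, the fraction of exceptional tasks tends to zero whenever $k_n=o(\sqrt{n/\log n})$.

**Lower bounds.** One might expect about $k$ exceptions to suffice, one for the first appearance of each law. We now show that pairs of laws really are the obstacle.

Say that a list of deterministic environments *defeats* an agent if, in each of them, the agent's average reward tends almost surely to $1/2$, while an optimal policy has average reward $1$. The environments are presented in order, and the agent may randomize.

**Theorem 4 (Limits of learning from earlier environments).** *Let $k\ge8$ and $\ell\ge1$. Each claim below holds for suitable finite alphabets with two actions.*

*(a) Every lifelong agent with exact models is defeated by a list of at least $k^2/(128\log_2k)$ environments generated by $k$ deterministic laws.*

*(b) Suppose that features which no obeyed law predicts may follow a known default rule. Then every lifelong agent with exact models is defeated by $2^\ell$ environments made from $2\ell$ deterministic laws and the default.*

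*(c) Suppose that exact models can only be evaluated on histories that are possible in them. Then every lifelong agent is defeated by $2^\ell$ environments generated by $2\ell+1$ deterministic laws.*

*(d) Every lifelong agent with exact models is defeated by a class of $2^\ell$ environments with eluder dimension at most $13\ell+6$.*

In (d), the dimension is taken feature by feature. It is the greatest length of a sequence of triples $(h,a,j)$ such that, for each term, two environments differ in feature $j$ at $h,a$ but agree on all earlier terms.

*Proof.* We use one construction. Take a finite set of names, a binary matrix $B(u,u')$ indexed by names, and secret bits $\zeta_{u,t}$ for $t\ge1$. Every percept of $\mu_u$ shows the name $u$ and a reward. The first reward is $0$.

At a history of length $t\ge1$ whose first percept shows $u'$, the reward is $1$ if the action equals the *target*, and $0$ otherwise. The target is $\zeta_{u,t}$ if $u'=u$, and $B(u,u')$ if $u'\ne u$.

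Choose the secrets as independent fair bits and present each $\mu_u$ once. The earlier models do not depend on the bits $\zeta_{u,t}$. In task $u$ the agent must therefore guess a fresh fair bit at each step, and its average reward tends almost surely to $1/2$. By Fubini's theorem, some fixed choice of secrets defeats it. It remains to choose the names and $B$.

(a) Put $\ell=\lfloor\log_2(k/4)\rfloor$ and $Q=\lfloor2^\ell/\ell\rfloor$. The names are pairs $(i,j)\in\{1,\dots,Q\}\times\{0,1\}^\ell$, shown in two features. Let $B((i,j),(i',j'))=1$ exactly when $i=i'$. Write $u'=(i',j')$ for the name at the start of the history. We use the following laws, which are silent except as stated.

- The law $\rho_i$ always predicts the name feature $i$, and predicts that the first reward is $0$. It predicts target $0$ if $i'\ne i$. It predicts target $1$ if $i'=i$ and $\zeta_{u',t}=1$.
- The law $\sigma_j$ always predicts the name feature $j$. It predicts target $0$ if $j'=j$ and $\zeta_{u',t}=0$.
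- For $l\le\ell$ and $v\in\{0,1\}$, the law $\beta_{i,l,v}$ predicts target $1$ if $i'=i$ and $j'_l\ne v$.

The environment $\mu_{(i,j)}$ obeys $\rho_i$, $\sigma_j$ and all $\beta_{i,l,j_l}$. These laws cover the reward. If $i'\ne i$, then $\rho_i$ applies. If $i'=i$ and $j'\ne j$, then some $\beta_{i,l,j_l}$ applies. If $u'=(i,j)$, then $\rho_i$ or $\sigma_j$ applies, according to the secret bit.

There are $Q+2^\ell+2Q\ell\le4\cdot2^\ell\le k$ laws. The number of environments is $Q2^\ell\ge4^\ell/(2\ell)\ge k^2/(128\log_2k)$.

In the remaining parts, the names are strings in $\{0,1\}^\ell$, shown in $\ell$ binary features.

(b) Let $B=0$. The law $\beta_{l,v}$ predicts that name feature $l$ is $v$. It predicts target $0$ if $u'_l\ne v$ or $\zeta_{u',t}=0$. The laws obeyed by $\mu_u$ are the $\beta_{l,u_l}$. After the first step, they leave the reward unpredicted exactly when $u'=u$ and $\zeta_{u,t}=1$. The default is reward $0$ at the first step and target $1$ afterwards.

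(c) Change $\mu_u$ so that its target is $\zeta_{u',t}$ for every $u'$. This only affects histories that are impossible in $\mu_u$, so the agent receives the same information as before. One law now predicts all rewards, and $2\ell$ laws predict the names.

(d) Choose $B$ uniformly at random. Each triple defines a binary function of the name. Up to complementation, a function can occur at most once in a sequence of the required kind, and constant functions cannot occur. Name features account for at most $\ell$ terms. Every other term is, up to complementation, a column $B(\cdot,u')$ whose diagonal entry has been set to $0$ or $1$.

A sequence longer than $13\ell+6$ therefore has a subsequence of $D=6\ell+4$ such terms with distinct $u'$. View the corresponding pairs of environments as edges. They form a forest, because on a cycle the function of the earliest edge would change across that edge alone.

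There are at most $2^{(3\ell+1)D}$ choices of columns, diagonal entries and edges. For a fixed choice, the $i$th function is constant across each of the $D-i$ later edges with probability $2^{-(D-i)}$. These events are independent. The probability that any such subsequence exists is thus at most
$$2^{(3\ell+1)D-D(D-1)/2}=2^{-D/2}<1.$$
Hence some $B$ gives dimension at most $13\ell+6$ for all secrets. ■

By (a), $O(\sqrt{n\log n})$ laws can defeat any agent on all of $n$ tasks. The square-root threshold in Corollary 1 is therefore right up to a logarithmic factor.

## 4 Conclusions

The benefit of having few laws does not depend on being told what they are. For environments generated as in Definition 2, and given full models of earlier tasks, an agent attains the near-optimal error bound for $k$ known laws in all but $O(k^2\log k)$ tasks. Nearly that many exceptions are unavoidable. This supports the proposal of [15] to measure complexity by the number of laws, since eluder dimension and logarithmic class size give no comparable guarantee.

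The main question left open is computational. Our list of tables can be exponentially long, and the update between tasks quantifies over all histories. We do not know whether polynomial bounds can be attained in polynomial time, even with an oracle for planning. A factor $\log^2k$ also remains between the upper and lower bounds on exceptional tasks.
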